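# Width Independent Lipschitz Bounds and Kernel Limits for Deep ReLU Networks Trained by Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Evangelidis and Krahmer (2026) proved that lazy training keeps the Lipschitz constant of a deep network with a smooth activation bounded as the width $m$ grows, and they conjectured the same for ReLU. We settle this question. The literal analogue of their theorem is false: on the lazy-training ball, the Lipschitz constant of a ReLU network reaches order $m^{1/6}$. For the networks that gradient methods actually produce, however, the conjecture is true at every depth. With high probability, simultaneously for all data sets, losses and batch orders, training increases the global Lipschitz constant by at most a multiple of the accumulated loss derivatives, up to a term that vanishes with the width. We also identify the limit. The input gradient of the trained network converges uniformly to that of the neural tangent kernel predictor, except near training inputs that carry a non-vanishing share of the updates. The exception is real: learning and then unlearning one example can restore all predictions and still leave a large Lipschitz constant.

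## 1. Introduction

Whether wider networks are more sensitive to their inputs is a basic question about overparameterization. Experiments suggest that the Lipschitz constant of a trained network need not grow with the width (Khromov & Singh, 2024). The product of the layer norms, in contrast, gives a bound of order $\sqrt m$.

For ReLU networks without biases, the question has been answered at random initialization (Dirksen et al., 2026). Evangelidis and Krahmer (2026) obtained width independent bounds after lazy training, but their proof needs an activation with a Lipschitz derivative. They left ReLU as a conjecture.

The usual theory of lazy training does not reach this problem. It compares the network with its linearization in the parameters, and for ReLU that linearization is discontinuous in the input. The neurons whose gates switch during training are negligible for the predictions. We show that they contribute at leading order to the input gradient, and we compute their contribution.

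### 1.1. Contribution

1. **Width independence.** Every network reached by a gradient method has global Lipschitz constant $2^{O(L)}(\sqrt d+A)$. Here $L$ is the depth, $d$ is the input dimension, and the budget $A$ is the sum of the absolute loss derivatives, weighted by the normalized step sizes. A width nearly linear in $d$ suffices, whatever the number of samples (Theorem 4.1).

2. **The limit.** We prove that trained deep ReLU networks converge to the neural tangent kernel (NTK) predictor in Lipschitz norm, up to an explicit term localized at the training inputs (Theorem 4.2). For training over a bounded time on a growing sample, this term vanishes (Corollary 6.2).

3. **Sharpness.** Staying close to the initialization does not imply width independence (Proposition 4.3), and the localized term cannot be removed (Proposition 4.4).

**Comparison to existing bounds:** Table 1 lists the bounds at fixed depth and large width.

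*Table 1. The first row also fixes the smoothness of the activation and the input domain.*

| Result | Activation | Networks covered | Lipschitz constant |
|---|---|---|---|
| Evangelidis & Krahmer (2026) | smooth | ball of radius $R/\sqrt m$ | $O(\sqrt d+R)$ |
| Dirksen et al. (2026) | ReLU | initialization | order $\sqrt d$ |
| Wu et al. (2021) | ReLU | near initialization | $O(\sqrt m)$ |
| Proposition 4.3 | ReLU | ball of radius $R/\sqrt m$ | up to order $R^{2/3}m^{1/6}$ |
| Theorem 4.1 | ReLU | gradient training | $O(\sqrt d+A)$ |

### 1.2. Organization

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 explains the proofs, and Section 6 applies the results to standard algorithms. Section 7 lists limitations. Complete proofs are in the appendices.

## 2. Related Work

**Lipschitz constants:** Random ReLU networks were studied by Buchanan et al. (2021), Geuchen et al. (2025) and Dirksen et al. (2026), and random tanh networks by Dick et al. (2026). For trained ReLU networks, Wu et al. (2021) gave an upper bound of order $\sqrt m$, and Zhu et al. (2022) bounded an averaged notion of stability. Wang et al. (2022) estimated the gradient of two-layer networks at a fixed input, assuming that each neuron moves little. We know of no earlier width independent Lipschitz bound for trained deep ReLU networks.

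**Lazy training:** The predictions of wide networks converge to those of a kernel method (Jacot et al., 2018; Arora et al., 2019), and the convergence is uniform in the input (Li et al., 2024). These results do not control derivatives. Bietti and Mairal (2019) showed that the feature map of the ReLU tangent kernel is not Lipschitz, which anticipates Proposition 4.3.

**Techniques:** We reuse several ideas. Counting gate switches through the neurons near the kink goes back to Du et al. (2019) and Allen-Zhu et al. (2019). The latter show that a weight perturbation of size $\omega$ switches $O(m\omega^{2/3})$ gates, and they also bound products of weight matrices on sparse vectors. Conditioning on the hidden layers follows Geuchen et al. (2025), and splitting off the forward directions of a Gaussian matrix follows Arora et al. (2019). Our additions are a multiscale condition that gradient training preserves, and a uniform law of large numbers for the switched gates.

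## 3. Preliminaries and Overview

### 3.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $\mathbb S$ is the unit sphere of $\mathbb R^d$, where $d\ge2$. We write $v_S$ and $X_{S,S'}$ for restrictions to index sets. The global Lipschitz constant is $\operatorname{Lip}(f)$; it dominates every local one. Throughout, $\varepsilon=m^{-1/2}$. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $L$ and may change from line to line.

### 3.2. Network Architecture and Assumptions

Let $\phi(z)=\sqrt2\max\{z,0\}$, with $\phi'(0)=0$. The factor $\sqrt2$ is the He normalization. For $\theta=(W_1,\dots,W_{L+1})$, with $L$ hidden layers of width $m$ and one output, put
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\phi(z_\ell),\qquad f_\theta(x)=\sqrt m\,z_{L+1}.$$

**Assumption 3.1.** At initialization, all entries of $\theta$ are independent $\mathcal N(0,1/m)$ variables.

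### 3.3. Network Jacobians

Let $D_\ell=\operatorname{diag}\phi'(z_\ell)$ be the gates. The backward vectors, and the tangent vectors in an input direction $y$, are
$$p_{L+1}=1,\quad b_\ell=W_{\ell+1}^\top p_{\ell+1},\quad p_\ell=D_\ell b_\ell;\qquad q_0=y,\quad t_\ell=W_\ell q_{\ell-1},\quad q_\ell=D_\ell t_\ell .$$
Gradients are those computed by backpropagation:
$$\nabla_{W_\ell}f_\theta(x)=\sqrt m\,p_\ell h_{\ell-1}^\top,\qquad \langle\nabla f_\theta(x),y\rangle=\sqrt m\,t_{L+1}.$$
The second formula gives the true input gradient almost everywhere. It is invariant under positive scaling of $x$, so Lipschitz bounds follow from gradient bounds on $\mathbb S$.

### 3.4. The Neural Tangent Kernel

For nonzero $x,x'$, let $\vartheta_0=\angle(x,x')$ and
$$\cos\vartheta_\ell=\frac{\sin\vartheta_{\ell-1}+(\pi-\vartheta_{\ell-1})\cos\vartheta_{\ell-1}}{\pi},\qquad K_\ell=\|x\|\|x'\|\cos\vartheta_\ell,\qquad G_\ell=1-\frac{\vartheta_{\ell-1}}\pi .$$
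Set $\Theta_1=K_0$ and $\Theta_{\ell+1}=K_\ell+G_\ell\Theta_\ell$. The NTK is $\Theta=\Theta_{L+1}$.

The angle map $\vartheta_{\ell-1}\mapsto\vartheta_\ell$ is smooth from $[0,\pi]$ to $[0,\pi/2]$. It vanishes only at $0$, where its derivative is $1$. Hence $\sin\vartheta_\ell\ge c\sin\vartheta_0$. For unit vectors, the first derivatives of $\Theta$ are $O(1)$ and the second derivatives are $O(1/\sin\vartheta_0)$.

Let $\partial_y$ act on the first argument, and put $\Pi_\ell=G_\ell\cdots G_L$ and $\Pi_{L+1}=1$. The product rule gives
$$\partial_y\Theta=\sum_{\ell=1}^{L+1}\Pi_\ell\,\partial_yK_{\ell-1}+\sum_{\ell=1}^{L}\Pi_{\ell+1}\Theta_\ell\,\partial_yG_\ell. \tag{1}$$

### 3.5. Lazy Training and Gradient Training

Evangelidis and Krahmer study the class $\mathcal F(\theta,R)$ of networks with $\|\widetilde W_\ell-W_\ell\|\le R/\sqrt m$ for all $\ell$. We use a class that records how the weights were obtained.

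**Definition 3.2.** For a budget $A\ge0$, let $\mathcal G(\theta,A)$ be the smallest set of parameters that contains every finite sum
$$\tilde\theta=\theta+\frac1m\sum_k\alpha_k\nabla_\theta f_{\theta_k}(x_k),\qquad \theta_k\in\mathcal G(\theta,A),\quad x_k\in\mathbb S,\quad \sum_k|\alpha_k|\le A. \tag{2}$$
The empty sum gives $\theta$.

The factor $1/m$ is the usual scale of the step size in this parameterization. For example, $N$ steps of mini-batch SGD with step size $\eta/m$ and a 1-Lipschitz loss have budget at most $\eta N$. Momentum and iterate averaging also give sums of the form (2). Inputs of other lengths are covered by absorbing $\|x_k\|$ into $\alpha_k$. The inputs and coefficients may depend on $\theta$ in any way.

## 4. Main Results

All probabilities refer to Assumption 3.1.

### 4.1. Lipschitz Bound During Gradient Training

**Theorem 4.1.** *There is a constant $C=2^{O(L)}$ such that the following holds with probability at least $1-1/m$ whenever $m\ge Cd\log^2m$. For all $A\le\sqrt m/C$ and all $\tilde\theta\in\mathcal G(\theta,A)$,*
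$$\operatorname{Lip}(f_{\tilde\theta}-f_\theta)\le C\Big(A+\frac{d\log^2m}{\sqrt m}\Big).$$

Dirksen et al. (2026) prove that $\operatorname{Lip}(f_\theta)\asymp\sqrt{d\log(eL)}$ with high probability if $m\gtrsim dL^6\log(eL)$. For $m\ge Cd\log^4m$ we therefore obtain
$$\operatorname{Lip}(f_{\tilde\theta})\le 2^{O(L)}(\sqrt d+A).$$
The theorem extends past the lazy regime, since a budget of order $\sqrt m$ lets the weights move by a constant in spectral norm.

### 4.2. Convergence in Lipschitz Norm

**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that the following holds with probability at least $1-1/m$ whenever $m\ge m_0(L)$ and $d\le m^{c_0}$. For any $A\le m^{c_0}$ and any $\tilde\theta$ as in (2), put*
$$g=f_\theta+\sum_k\alpha_k\Theta(\cdot,x_k),\qquad A_{\rm loc}(x)=\sum_{k:\ \sin\angle(x,x_k)\le m^{-c_0}}|\alpha_k| .$$
*Then $|f_{\tilde\theta}-g|\le m^{-c_0}$ on $\mathbb S$, and for almost every $x$,*
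$$\|\nabla f_{\tilde\theta}(x)-\nabla g(x)\|\le m^{-c_0}+CA_{\rm loc}(x).$$
*In particular, $\operatorname{Lip}(f_{\tilde\theta}-g)\le m^{-c_0}+C\sup_xA_{\rm loc}(x)$.*

Theorem 4.2 accounts for the cancellations between different updates. It also shows that the linear dependence on $A$ in Theorem 4.1 is sharp. One step with coefficient $A$ changes the output at $x_1$ by about $(L+1)A$, and it leaves the output at $0$ unchanged.

### 4.3. Sharpness

**Proposition 4.3.** *Let $m\ge Cd\log^2m$ and $1\le R\le\sqrt m/C$. With probability at least $1-2/m$,*
$$cR^{2/3}m^{1/6}\le\sup_{f\in\mathcal F(\theta,R)}\operatorname{Lip}(f-f_\theta)\le C\Big(R^{2/3}m^{1/6}+\frac{d\log^2m}{\sqrt m}\Big).$$
*The lower bound is attained by a rank-one change of one layer, so it also holds for the Frobenius ball.*

**Proposition 4.4.** *Let $L=1$, and fix $d$, $A>0$ and $x\in\mathbb S$. Make $N$ gradient steps at $x$ with coefficient $A/N$, followed by $N$ steps with coefficient $-A/N$. With probability tending to one as $m\to\infty$, the resulting network has Lipschitz constant at least $cA$ for all sufficiently large $N$.*

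In Proposition 4.4 the kernel predictor is $g=f_\theta$ for every $A$. Thus the final kernel predictor does not determine the Lipschitz constant, even at infinite width.

## 5. Key Ideas and Proof Ingredients

### 5.1. Switched Gates Contribute at Leading Order

Mark the quantities of a second network and input by a tilde, and let $\Delta W_\ell=\widetilde W_\ell-W_\ell$. Then
$$\tilde t_{\ell+1}-t_{\ell+1}=W_{\ell+1}D_\ell(\tilde t_\ell-t_\ell)+W_{\ell+1}(\widetilde D_\ell-D_\ell)\tilde t_\ell+\Delta W_{\ell+1}\tilde q_\ell. \tag{3}$$
Pairing with $p_{\ell+1}$ and summing gives the exact identity
$$\langle\nabla f_{\tilde\theta}(\tilde x)-\nabla f_\theta(x),y\rangle=\sqrt m\sum_{\ell=1}^{L+1}\langle p_\ell,\Delta W_\ell\tilde q_{\ell-1}\rangle+\sum_{\ell=1}^L\Phi_\ell,\qquad \Phi_\ell=\sqrt m\,\langle b_\ell,(\widetilde D_\ell-D_\ell)\tilde t_\ell\rangle. \tag{4}$$
Each switched gate contributes about $m^{-1/2}$ to $\Phi_\ell$. A perturbation in the lazy ball can concentrate on the neurons nearest to the kink and switch $m^{2/3}$ gates. We show that training switches only $O(\sqrt m)$ gates, at every input.

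### 5.2. A Condition Preserved by Training

We require that the change of the pre-activations be spread out at every distance from the kink. At scale $\sigma$, this allows only a fraction $O(\sigma)$ of the gates to switch, so the backward vectors change by $O(\sqrt\sigma)$.

Updates of total size $\rho\approx A/\sqrt m$ then change the pre-activations by a spread-out vector of size $\rho$, plus an error of norm $O(\rho\sqrt\sigma)$. Even a fully concentrated error of this norm satisfies the condition at scale $\sigma=C\rho$. The induction therefore closes without logarithmic loss, and without a union bound over trajectories.

### 5.3. Computing the Contribution of the Gates

Neurons near the kink have almost uniformly distributed pre-activations. The signed probability that one of them switches is therefore linear in its displacement. We remove the dependence between positions and displacements by constructing an auxiliary network, and then apply a uniform law of large numbers. The two sums in (4) converge to the two sums in (1), weighted by the $\alpha_k$.

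## 6. Consequences for Standard Algorithms

The first corollary covers training to interpolation, for an unlimited number of steps.

**Corollary 6.1.** *Let $x_1,\dots,x_n\in\mathbb S$, and let the matrix $(\Theta(x_i,x_j))$ have extreme eigenvalues $0<\lambda_-\le\lambda_+$. Run gradient descent on $\frac12\sum_i(f(x_i)-Y_i)^2$ with step size $\eta/m$, where $\eta\le1/\lambda_+$. Let $\delta_k$ be the residual vector after $k$ steps, and put $A=2\sqrt n\|\delta_0\|/\lambda_-$. For $m\ge m_0(L)$, outside an event of probability $2/m$, the condition $\max\{d,A,2n/\lambda_-\}\le m^{c_0}$ implies*
$$\|\delta_k\|\le(1-\eta\lambda_-/2)^k\|\delta_0\|,\qquad \sup_k\operatorname{Lip}(f_{\theta_k})\le\operatorname{Lip}(f_\theta)+C(A+1).$$

Since $\mathbb Ef_\theta(x_i)^2=1$, this budget is bounded in probability uniformly in $m$.

The second corollary covers full-batch descent, one-pass SGD and SGD with several epochs.

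**Corollary 6.2.** *Fix $d$ and $\tau>0$. Let the inputs be $n$ independent samples from a fixed distribution on $\mathbb S$ without atoms, where $n\to\infty$ at any rate as $m\to\infty$. Let the derivative of the loss in the prediction be bounded by one and 1-Lipschitz. Run SGD with batches $\mathcal B_k$ and step sizes $\eta_k/m$ such that $\sum_{k:\,i\in\mathcal B_k}\eta_k/|\mathcal B_k|\le\tau/n$ for every $i$. Let $g_k$ be the iterates of kernel SGD with kernel $\Theta$, the same batches, step sizes $\eta_k$, and $g_0=f_\theta$. Then*
$$\sup_k\operatorname{Lip}(f_{\theta_k}-g_k)\to0\quad\text{in probability}.$$

In this setting, the Lipschitz constant of the trained network agrees asymptotically with that of the kernel method, on every input domain.

## 7. Concluding Remarks

For smooth activations, width independence follows from the small movement of the weights. For ReLU it depends on the direction of that movement, and gradient updates have the required structure.

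Several limitations remain. We treat scalar outputs and networks without biases, although a first-layer bias can be encoded by a constant input coordinate. The constant in Theorem 4.1 is exponential in the depth, and the exponent $c_0$ is small. Definition 3.2 does not cover preconditioned methods such as Adam. Finally, near heavily weighted training inputs we bound the gradient but do not identify its limit.

## A. Probabilistic Tools

We use Gaussian concentration and the inequalities of Hoeffding, Bernstein and Hanson–Wright (Vershynin, 2018). The last states that a standard Gaussian vector $\xi$ satisfies
$$|\xi^\top X\xi-\operatorname{tr}X|\le C(\|X\|_{\rm F}\sqrt\nu+\|X\|\nu)$$
with probability at least $1-2e^{-\nu}$.

**Lemma A.1.** *Let $v\in\mathbb R^n$ be centered Gaussian with covariance at most the identity. With probability at least $1-e^{-\nu}$, every $S\subset[n]$ satisfies $\|v_S\|^2\le C(|S|^{2/3}n^{1/3}+\nu)$.*

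*Proof.* For $|S|=k$, we have $\|v_S\|\le\sqrt k+\sqrt{2a}$ with probability at least $1-e^{-a}$. Take $a=\nu+2k\log(en/k)$ and sum the failure probabilities over $S$ and $k$. Finally, $k\log(en/k)\le Ck^{2/3}n^{1/3}$. ∎

**Lemma A.2.** *Let $Z_1,\dots,Z_n$ be independent. Let $\psi_i(v,Z_i)$ be bounded in absolute value by $a$ and $\Lambda$-Lipschitz in $v$. Let $\mathcal V$ be the convex hull of $J\ge2$ vectors in $[-a',a']^n$. With probability at least $1-e^{-\nu}$,*
$$\sup_{V\in\mathcal V}\sum_i\big(\psi_i(V_i,Z_i)-\mathbb E\psi_i(V_i,Z_i)\big)\le C\sqrt n\big(\Lambda a'\sqrt{\log J}+a\sqrt\nu\big).$$

*Proof.* Symmetrization and contraction bound the expected supremum by $2\Lambda\,\mathbb E\sup_V\sum_i\epsilon_iV_i$, with random signs $\epsilon_i$. This supremum is attained at a vertex, so its mean is at most $a'\sqrt{2n\log J}$. Now apply the bounded differences inequality. ∎

## B. Establishing the Width Independent Bound

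All constants in this appendix are $2^{O(L)}$. Fix an $m^{-2}$-net $\mathcal N\subset\mathbb S$ with $|\mathcal N|\le(3m^2)^d$. Put $s_0=d\log^2m/m$, and let $\nu$ be a large absolute multiple of $d\log m$. Events of probability $Ce^{-\nu}$ can then be excluded simultaneously for all triples of net points and polynomially many further indices.

Unmarked vectors belong to the initial network at $x\in\mathcal N$, with direction $y\in\mathcal N$. For $j\le\ell\le L+1$, define
$$M_{\ell j}(x)=W_\ell D_{\ell-1}\cdots W_{j+1}D_j,\qquad M_{jj}=\mathrm{Id},\qquad \widehat K_j(x,x')=\langle h_j(x),h_j(x')\rangle,$$
$$H_\ell(x,x')=\sum_{j\le\ell}\widehat K_{j-1}M_{\ell j}(x)M_{\ell j}(x')^\top,\qquad u_\ell(x,x')=H_\ell\,p_\ell(x')=\sum_{j\le\ell}\widehat K_{j-1}M_{\ell j}(x)p_j(x').$$
The vector $u_\ell$ is the first-order response of $z_\ell(x)$ to a gradient step at $x'$. The neurons within distance $s$ of the kink form the set
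$$N_\ell(x,s)=\{i:|z_{\ell,i}(x)|\le s\varepsilon\}.$$

### B.1. Properties of the Initialization

**Lemma B.1.** *If $m\ge Cd\log^2m$, then with probability at least $1-1/(2m)$ the following hold for all $x,x',y\in\mathcal N$, $\ell\le L$ and $s\ge s_0$.*

*(a) All weight matrices have norm at most $3$, and $1/2\le\|h_\ell\|\le2$.*

*(b) $|N_\ell(x,s)|\le Csm$.*

*(c) For $v\in\{b_\ell,t_\ell,u_\ell(x,x')\}$ and every $S\subset N_\ell(x,s)$,*
$$\|v_S\|^2\le C\big((|S|/m)^{2/3}s^{1/3}+\nu/m\big).$$

*Proof.* The bound on the weights is standard. Given the lower layers, $\|h_\ell\|^2/\|h_{\ell-1}\|^2$ is an average of $m$ independent subexponential variables with mean one. It lies within $1/(2L)$ of one except with probability $2e^{-cm/L^2}$. This gives (a). From now on, the layers that we condition on are assumed to satisfy (a).

For (b) and (c) it suffices to treat dyadic $s<1$, together with $s=1$ with $N_\ell$ replaced by $[m]$. Given the lower layers, $|N_\ell(x,s)|$ is binomial with success probability at most $2s$. This gives (b).

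Given all hidden layers, the set $N_\ell$ is fixed, and $b_\ell$ and $u_\ell$ are images of $W_{L+1}^\top$ under linear maps of norm at most $C$. Lemma A.1 gives (c) for these two vectors.

For $t_\ell=W_\ell q_{\ell-1}$ and $s=1$, apply Lemma A.1 given the lower layers. For $s<1$, split $q_{\ell-1}$ into its components parallel and orthogonal to $h_{\ell-1}$. The first contributes a bounded multiple of $z_\ell$, and $\|(z_\ell)_S\|^2\le s^2|S|/m$. The second contributes a Gaussian vector that is conditionally independent of $z_\ell$, so Lemma A.1 applies. ∎

The rest of this appendix is deterministic on this event.

### B.2. Controlling the Switched Gates

For a vector $v$ in layer $\ell$, define
$$[v]_\sigma=\sup_{s\ge\sigma}s^{-1/2}\|v_{N_\ell(x,s)}\| .$$
This is a norm, and $[v]_\sigma\le\|v\|/\sqrt\sigma$. Lemma B.1 gives $[u_\ell(x,x')]_\sigma\le C$ for $\sigma\ge s_0$.

Let $s_0\le\sigma\le1$. We call a pair $(\tilde\theta,\tilde x)$ **$\sigma$-close to $x\in\mathcal N$** if
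$$\|\tilde x-x\|\le\sigma,\qquad\|\Delta W_\ell\|\le\sigma\quad(\ell\le L+1),\qquad[\tilde z_\ell-z_\ell]_\sigma\le\sigma\quad(\ell\le L).$$
Let $S_\ell$ be the set of indices at which $\widetilde D_\ell$ and $D_\ell$ differ.

**Lemma B.2.** *If $(\tilde\theta,\tilde x)$ is $\sigma$-close to $x$, then:*

*(a) $|S_\ell\setminus N_\ell(x,s)|\le C\sigma^2m/s$ for $s\ge\sigma$, and $|S_\ell|\le C\sigma m$.*

*(b) $\|v_{S_\ell}\|\le C\sqrt\sigma$ for each vector $v$ in Lemma B.1(c).*

*(c) $\|\tilde h_\ell-h_\ell\|\le C\sigma$, and each of $b_\ell,p_\ell,t_\ell,q_\ell$ changes by at most $C\sqrt\sigma$ in norm.*

*(d) $\|\nabla f_{\tilde\theta}(\tilde x)-\nabla f_\theta(x)\|\le C\sigma\sqrt m$.*

*Parts (a) and (b) for layer $\ell$ use only the condition $[\tilde z_\ell-z_\ell]_\sigma\le\sigma$.*

*Proof.* On $S_\ell$ we have $|z_{\ell,i}|\le|\tilde z_{\ell,i}-z_{\ell,i}|$. For $s\ge\sigma$, the shell $S^{(s)}=S_\ell\cap N_\ell(x,2s)\setminus N_\ell(x,s)$ therefore satisfies
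$$|S^{(s)}|\,s^2/m\le2s\sigma^2 .$$
Summing over dyadic shells and using Lemma B.1(b) gives (a).

By Lemma B.1(c), the shell $S^{(s)}$ contributes at most $C(\sigma^{4/3}s^{-1/3}+\nu/m)$ to $\|v_{S_\ell}\|^2$. The set $N_\ell(x,\sigma)$ contributes at most $C\sigma$. Since $\|z_\ell\|\le6$, only $O(\log m)$ of the shells $s=2^j\sigma$ are nonempty. The total is $O(\sigma+s_0)$, which proves (b).

The bound on $h_\ell$ follows from the bounds on the weights. Next,
$$\tilde p_\ell-p_\ell=\widetilde D_\ell(\tilde b_\ell-b_\ell)+(\widetilde D_\ell-D_\ell)b_\ell,\qquad \tilde q_\ell-q_\ell=\widetilde D_\ell(\tilde t_\ell-t_\ell)+(\widetilde D_\ell-D_\ell)t_\ell .$$
The last term of each identity is $O(\sqrt\sigma)$ by (b). Backward and forward induction give (c).

Finally, each term of the first sum in (4) is $O(\sigma\sqrt m)$, and
$$|\Phi_\ell|\le\sqrt{2m}\,\|(b_\ell)_{S_\ell}\|\big(\|(t_\ell)_{S_\ell}\|+\|\tilde t_\ell-t_\ell\|\big)\le C\sigma\sqrt m .$$
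Maximizing over $y\in\mathcal N$ proves (d). ∎

### B.3. Gradient Training Preserves Closeness

For a representation (2), let $\bar x_k\in\mathcal N$ be nearest to $x_k$. Let $p^{(k)}_j$ and $h^{(k)}_j$ be the vectors of the network $\theta_k$ at the input $x_k$.

**Lemma B.3.** *There is a constant $C_*$ with the following property. Put $\rho=A\varepsilon+s_0$ and $\sigma=C_*\rho$, and suppose that $\sigma\le1$. Let $\tilde\theta\in\mathcal G(\theta,A)$, $\tilde x\in\mathbb S$ and $x\in\mathcal N$, with $\|\tilde x-x\|\le m^{-2}$. Then $(\tilde\theta,\tilde x)$ is $\sigma$-close to $x$. Moreover, for $\ell\le L+1$,*
$$\tilde z_\ell-z_\ell=\varepsilon\sum_k\alpha_ku_\ell(x,\bar x_k)+e_\ell, \tag{5}$$
$$e_\ell=\varepsilon\sum_k\alpha_k\sum_{j\le\ell}\widehat K_{j-1}(x,\bar x_k)M_{\ell j}(x)\big(p_j^{(k)}-p_j(\bar x_k)\big)+\sum_{j=2}^\ell M_{\ell j}(x)W_jr_{j-1}+O(\rho\sigma), \tag{6}$$
*where $r_j$ is supported on $S_j$, and all $e_\ell$ and $r_j$ have norm $O(\rho\sqrt\sigma)$.*

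*Proof.* We use induction over the construction of $\mathcal G(\theta,A)$. Thus we assume that each $(\theta_k,x_k)$ in (2) is $\sigma$-close to $\bar x_k$. The empty sum is the base case. No constant below depends on $C_*$.

We have $\Delta W_j=\varepsilon\sum_k\alpha_kp_j^{(k)}h_{j-1}^{(k)\top}$, so $\|\Delta W_j\|\le C\rho\le\sigma$ once $C_*$ is large. It follows that $\|\tilde h_j-h_j\|\le C\sigma$.

Put $r_j=(\widetilde D_j-D_j)\tilde z_j$ and $r_0=\tilde x-x$. For $j\ge1$,
$$\tilde h_j-h_j=D_j(\tilde z_j-z_j)+r_j,\qquad |r_{j,i}|\le\sqrt2\,|\tilde z_{j,i}-z_{j,i}|\,\mathbf 1_{i\in S_j}.$$
Unrolling the layers gives
$$\tilde z_\ell-z_\ell=\sum_{j\le\ell}M_{\ell j}(x)\big(\Delta W_j\tilde h_{j-1}+W_jr_{j-1}\big).$$
Here $\langle h^{(k)}_{j-1},\tilde h_{j-1}\rangle=\widehat K_{j-1}(x,\bar x_k)+O(\sigma)$ and $\|r_0\|\le m^{-2}\le\rho\sigma$. This proves (5) and (6). By Lemma B.2(c), the first sum in (6) is $O(\rho\sqrt\sigma)$.

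We now use a second induction, over $\ell$. Suppose that $[\tilde z_j-z_j]_\sigma\le\sigma$ for all $j<\ell$. Then (5) and Lemma B.2(b) give $\|r_j\|\le C\rho\sqrt\sigma+\sqrt2\|e_j\|$. Since $3\sqrt2<5$, equation (6) yields
$$\|e_\ell\|\le C\rho\sqrt\sigma+\sum_{j<\ell}5^{\ell-j}\|e_j\|,\qquad\text{and hence}\qquad\|e_\ell\|\le10^\ell C\rho\sqrt\sigma .$$
For $\ell\le L$ we conclude that
$$[\tilde z_\ell-z_\ell]_\sigma\le\rho\max_{x'\in\mathcal N}[u_\ell(x,x')]_\sigma+\|e_\ell\|/\sqrt\sigma\le C'\rho .$$
Choosing $C_*\ge C'$ closes both inductions. ∎

### B.4. Proof of Theorem 4.1

The assumptions ensure that $\sigma\le1$. Let $\tilde x\in\mathbb S$, and let $x$ be a nearest net point. By Lemma B.3, both $(\tilde\theta,\tilde x)$ and $(\theta,\tilde x)$ are $\sigma$-close to $x$. Lemma B.2(d) gives
$$\|\nabla f_{\tilde\theta}(\tilde x)-\nabla f_\theta(\tilde x)\|\le C\sigma\sqrt m\le C(A+s_0\sqrt m).\qquad∎$$

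## C. Convergence of the Input Gradient

### C.1. Conventions

Put $\kappa=m^{c_0}$, and take $m$ so large that $\log m\le\kappa$. We write $O_*(a)$ for a quantity bounded by $C\kappa^{C_0}a$, where $C_0$ is absolute and does not depend on $c_0$. We take $c_0$ small enough that each of the finitely many terms $O_*(\varepsilon^a)$ with $a>0$ below is $o(\kappa^{-1})$.

We work on the event of Lemma B.1 and apply Lemma B.3 with budget $\kappa$, so that $\sigma=O(\kappa\varepsilon)$. Each further random estimate is proved for fixed indices, with failure probability $Ce^{-\nu}$. By a union bound, all of them hold together outside an event of probability $1/(2m)$.

A set is **sparse** if it has at most $\kappa^7\sqrt m$ elements, and a vector is sparse if its support is. A point $x'\in\mathcal N$ is **far** from $x$ if $\sin\angle(x,x')\ge1/(2\kappa)$, and **near** otherwise.

For given $x,y\in\mathcal N$ and $\ell\le L$, put
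$$Z=\sqrt m\,z_\ell,\quad T=\sqrt m\,t_\ell,\quad B(x')=\sqrt m\,b_\ell(x'),\quad B=B(x),\quad U(x')=\sqrt m\,u_\ell(x,x').$$
The **window** is $I=\{i:|Z_i|\le w\}$, where $w=\kappa^6\varepsilon$. It has at most $Cwm$ elements, so it is sparse.

Define an auxiliary network $\theta^\circ$ by projecting the rows of $W_\ell$ indexed by $I$ onto $h_{\ell-1}(x)^\perp$. Its vectors are marked by a circle. The change of $W_\ell$ has norm at most $2\|(z_\ell)_I\|=O(w^{3/2})$. All pre-activation vectors then change by $O(w^{3/2})$, so $(\theta^\circ,x')$ is $Cw$-close to $x'$ for every $x'\in\mathcal N$.

Given $\theta^\circ$ and $I$, the variables $Z_i$, $i\in I$, are independent. Their law is $\mathcal N(0,\|h_{\ell-1}\|^2)$ conditioned on $[-w,w]$. This follows from the independence of orthogonal components of a Gaussian row. On $[-w,w]$ their density is $\lambda(1+O(w^2))$, where $\lambda\asymp1/w$ is its value at zero.

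### C.2. Further Properties of the Initialization

**Lemma C.1.** *Let $S,S'$ be sparse. For $j\le\min\{\ell,\ell'\}$ and $\ell,\ell'\le L$,*
$$\big\|\big(M_{\ell j}(x)M_{\ell'j}(x')^\top-\tau\,\mathrm{Id}\big)_{S,S'}\big\|=O_*(\varepsilon^{1/2}),$$
*where $\tau=O(1)$ does not depend on $S,S'$, and $\tau=0$ if $\ell\ne\ell'$. Also, $\|(M_{\ell j}(x)W_j)_{S,S'}\|=O_*(\varepsilon^{1/2})$ for $2\le j\le\ell$.*

*Proof.* Up to transposition, each matrix is the identity or has the form $WX$ or $WXW^\top$. Here $W$ is a weight matrix, and $X$ depends only on lower layers and has norm $O(1)$. For fixed unit vectors $v,v'$, the variable $\langle v,WXv'\rangle$ is conditionally Gaussian with variance $O(\varepsilon^2)$. The variable $\langle v,WXW^\top v'\rangle$ is a Gaussian quadratic form with mean $\langle v,v'\rangle\operatorname{tr}X/m$, Frobenius norm $O(\varepsilon)$ and spectral norm $O(\varepsilon^2)$. Take a union bound over all sparse supports and $1/4$-nets of their unit spheres. The logarithm of the number of pairs is $O_*(\varepsilon^{-1})$. ∎

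**Lemma C.2.** *Let $\approx$ denote equality up to $O_*(\varepsilon^{1/2})$. For all $x,x'\in\mathcal N$,*
$$u_{L+1}(x,x')\approx\Theta(x,x'),\qquad\langle p_\ell(x),p_\ell(x')\rangle\approx\Pi_\ell .$$
*If $x'$ is far from $x$, then also*
$$\langle q_\ell,h_\ell(x')\rangle\approx\partial_yK_\ell,\qquad \frac{\sqrt2\lambda}m\sum_{i\in I}B_iT_iU_i(x')\approx\Pi_{\ell+1}\Theta_\ell\,\partial_yG_\ell. \tag{7}$$

*Proof.* Primes mark quantities at $x'$.

**Step 1: Forward quantities.** Write $h,h',q$ for the vectors of layer $\ell-1$, and let $\beta=\angle(h,h')$. Given the lower layers, the triples $(Z_i,Z_i',T_i)$ are independent centered Gaussian vectors whose covariance is the Gram matrix of $h,h',q$. Gaussian integration gives
$$\mathbb E\phi(Z_i)\phi(Z_i')=\|h\|\|h'\|\frac{\sin\beta+(\pi-\beta)\cos\beta}\pi,\qquad\mathbb E\phi'(Z_i)\phi'(Z_i')=1-\frac\beta\pi,$$
$$\mathbb E\phi'(Z_i)T_i\phi(Z_i')=\Big(1-\frac\beta\pi\Big)\langle q,h'\rangle+\frac{\|h'\|\sin\beta}{\pi\|h\|}\langle q,h\rangle .$$
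By Bernstein's inequality, the corresponding averages over $i$ are within $O_*(\varepsilon)$ of these means.

The first mean is a Lipschitz function of the Gram matrix, so induction gives $\widehat K_\ell=K_\ell+O_*(\varepsilon)$. Since $\arccos$ is $1/2$-Hölder, $\beta\approx\vartheta_{\ell-1}$ and $\operatorname{tr}(D_\ell D_\ell')/m\approx G_\ell$. The third formula with $x'=x$ gives $\langle q_\ell,h_\ell\rangle\approx\langle x,y\rangle$. For far $x'$, it matches the recursion
$$\partial_yK_\ell=G_\ell\,\partial_yK_{\ell-1}+\pi^{-1}\sin\vartheta_{\ell-1}\langle x,y\rangle .$$
Hence $\langle q_\ell,h_\ell'\rangle\approx\partial_yK_\ell$.

**Step 2: The diagonal of $H_\ell$.** We have $H_{\ell+1}=\widehat K_\ell\,\mathrm{Id}+W_{\ell+1}D_\ell H_\ell D_\ell'W_{\ell+1}^\top$. Hanson–Wright gives $[H_{\ell+1}]_{ii}\approx\widehat K_\ell+\operatorname{tr}(D_\ell H_\ell D_\ell')/m$. By induction, $[H_\ell]_{ii}\approx\Theta_\ell$ for all $i$. For $\ell=L+1$ this is the first claim.

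**Step 3: Backward quantities.** Let $X$ be a function of $W_1,\dots,W_\ell$ with norm $O_*(1)$ and rank at most $k$, where $k\ge1$. We claim that
$$m\langle b_\ell,Xb_\ell'\rangle=\Pi_{\ell+1}\operatorname{tr}X+O_*(\sqrt k+k\varepsilon^{1/2}). \tag{8}$$
For $\ell=L$ this is Hanson–Wright. For $\ell<L$, the left side equals $m\langle b_{\ell+1},X_+b_{\ell+1}'\rangle$ with
$$X_+=D_{\ell+1}W_{\ell+1}XW_{\ell+1}^\top D_{\ell+1}' .$$
Let $P$ project onto the orthogonal complement of $h_\ell$ and $h_\ell'$. Replacing $X$ by $PXP$ is a change of rank at most four, so it alters $\operatorname{tr}X$ and $\operatorname{tr}X_+$ by $O_*(1)$. Given the lower layers, $W_{\ell+1}P$ is independent of $D_{\ell+1}$ and $D'_{\ell+1}$. Hanson–Wright and Step 1 therefore give
$$\operatorname{tr}X_+=G_{\ell+1}\operatorname{tr}X+O_*(1+k\varepsilon^{1/2}).$$
Backward induction proves (8). The choice $X=D_\ell D_\ell'$ gives the second claim.

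**Step 4: The window average.** Let $x'$ be far, and take $X=\operatorname{diag}(T_i\mathbf 1_{i\in I})H_\ell D_\ell'$. Gaussian tails give $\max_i|T_i|=O(\kappa)$. By (8) and Step 2,
$$\sum_{i\in I}B_iT_iU_i(x')=\Pi_{\ell+1}\Theta_\ell\sum_{i\in I}T_i\phi'(Z_i')+O_*(\varepsilon^{-1/2}).$$
Condition on the lower layers, and let $\mu(z)=\mathbb E[T_i\phi'(Z_i')\mid Z_i=z]$. Given $Z_i$, the standard deviation of $Z_i'$ is at least $c/\kappa$. Moving $z$ from $0$ to a point of $[-w,w]$ thus changes the sign of $Z_i'$ with probability $O(\kappa w)$, and it shifts $T_i$ by $O(w)$. By Cauchy–Schwarz, $\mu(z)\approx\mu(0)$ on $[-w,w]$.

Apply Hoeffding's inequality given $Z$, and Bernstein's inequality to $|I|$. Since $\lambda\,\mathbb P(|Z_i|\le w)=(\sqrt{2\pi}\|h\|)^{-1}$, we obtain
$$\frac{\sqrt2\lambda}m\sum_{i\in I}T_i\phi'(Z_i')\approx\frac{\mu(0)}{\sqrt\pi\|h\|}=\frac{\langle q,h'\rangle/\|h'\|-\cos\beta\,\langle q,h\rangle/\|h\|}{\pi\|h\|\sin\beta}.$$
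By Step 1, this equals
$$\frac{\partial_yK_{\ell-1}-\cos\vartheta_{\ell-1}\langle x,y\rangle}{\pi\sin\vartheta_{\ell-1}}=\partial_yG_\ell$$
up to $O_*(\varepsilon^{1/2})$. As $\lambda/m=O(\varepsilon)$, equation (7) follows. ∎

**Lemma C.3.** *(a) All entries of $T$, $B(x')$, $U(x')$ and of their circled versions are $O(\kappa)$.*

*(b) For $V\in\{T,B(x'),U(x')\}$, we have $\sum_{i\in I}|V_i|^3\le Cwm$.*

*(c) If $x'$ is far, then $|I\cap N_\ell(x',\varepsilon^{1/2})|=O_*(m\varepsilon^{3/2})$.*

*Proof.* Given the hidden layers, $B(x')$, $U(x')$, $B^\circ(x')$ and $U^\circ(x')$ are centered Gaussian with covariance of norm $O(1)$. The same holds for $T^\circ_I$ given the lower layers and $Z$, and for $T$ given the lower layers. Also $T_i-T_i^\circ=O(w)$. Gaussian tails give (a).

The $\ell^3$-norm on $I$ of such a vector is $O(|I|^{1/3}+\sqrt\nu)$ by Gaussian concentration, which gives (b). For (c), the conditional joint density of $(Z_i,Z_i')$ is $O(\kappa)$. The count is therefore binomial with mean $O(\kappa w\varepsilon^{1/2}m)$, and Bernstein's inequality applies. ∎

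### C.3. Errors Inside the Window

Call a vector $v$ **negligible** if $\|v_I\|=O_*(\varepsilon^{3/4})$. Call it **$x'$-small** if it is the sum of a negligible vector and a vector $v'$ with
$$|v_i'|\le C|b_{\ell,i}(x')|\,\mathbf 1_{x'\text{ near}}\qquad(i\in I).$$

**Lemma C.4.** *Let $(\hat\theta,\hat x)$ be $\hat\sigma$-close to $x'\in\mathcal N$, with $\hat\sigma\le Cw$. Then $\hat b_\ell-b_\ell(x')$ is negligible. For $j\le\ell$, both*
$$M_{\ell j}(x)\big(\hat p_j-p_j(x')\big)\quad\text{and}\quad M_{\ell j}(x)M_{\ell j}(x')^\top\big(\hat p_\ell-p_\ell(x')\big)$$
*are $x'$-small.*

*Proof.* By Lemma B.2, the vectors $v_j=(\widehat D_j-D_j(x'))\hat b_j$ are sparse and have norm $O_*(\varepsilon^{1/2})$. Unrolling backpropagation gives
$$\hat p_j-p_j(x')=\sum_{\ell'=j}^LM_{\ell'j}(x')^\top v_{\ell'}+O(w),$$
$$\hat b_\ell-b_\ell(x')=\sum_{\ell'=\ell+1}^L\big(M_{\ell',\ell+1}(x')W_{\ell+1}\big)^\top v_{\ell'}+O(w).$$
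Lemma C.1 shows that the second vector has norm $O_*(\varepsilon)$ on $I$.

Since $M_{\ell'\ell}M_{\ell j}=M_{\ell'j}$, the same lemma shows that both vectors in the statement equal $\tau v_\ell+O_*(\varepsilon)$ on $I$. By the first claim, we may replace $v_\ell$ by $(\widehat D_\ell-D_\ell(x'))b_\ell(x')$. This settles the case of near $x'$.

For far $x'$, apply Lemma B.2(a) with $s=\varepsilon^{1/2}$, together with Lemma C.3(c). They show that only $O_*(m\varepsilon^{3/2})$ of the gates switched at $x'$ lie in $I$. The entries of $b_\ell(x')$ are $O_*(\varepsilon)$, so the remaining vector is negligible. ∎

### C.4. The Contribution of the Switched Gates

**Lemma C.5.** *In the setting of Lemma B.3, let $A_{\rm near}$ be the sum of $|\alpha_k|$ over the $k$ with $\bar x_k$ near $x$. Then*
$$\Phi_\ell\le\sum_{k:\ \bar x_k\text{ far}}\alpha_k\,(\Pi_{\ell+1}\Theta_\ell\,\partial_yG_\ell)(x,\bar x_k)+CA_{\rm near}+o(\kappa^{-1}).$$

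*Proof.* **Step 1: Restriction to the window.** Unrolling (3) gives
$$\tilde t_\ell-t_\ell=\sum_{j<\ell}M_{\ell,j+1}W_{j+1}(\widetilde D_j-D_j)\tilde t_j+O(\sigma).$$
By Lemmas B.2 and C.1, this vector has norm $O_*(\varepsilon)$ on $S_\ell$. Replacing $\tilde t_\ell$ by $t_\ell$ thus changes $\Phi_\ell$ by $O_*(\varepsilon^{1/2})$.

At most $C\sigma^2m/w$ switched gates lie outside $I$. Each contributes $O(\kappa^2\varepsilon)$, for a total of $O(\kappa^{-2})$.

Put $\omega_i=B_i^\circ T_i^\circ$. The vectors $b_\ell^\circ-b_\ell$ and $t_\ell^\circ-t_\ell$ are negligible, so Cauchy–Schwarz gives $\varepsilon\sum_{i\in I}|B_iT_i-\omega_i|=O_*(\varepsilon^{1/4})$. With $\Delta Z=\sqrt m(\tilde z_\ell-z_\ell)$, we obtain
$$\Phi_\ell=\sqrt2\,\varepsilon\sum_{i\in I}\omega_i\big(\mathbf 1_{Z_i+\Delta Z_i>0}-\mathbf 1_{Z_i>0}\big)+o(\kappa^{-1}). \tag{9}$$

**Step 2: Decoupling the displacements.** Consider (6). Each vector $M_{\ell j}(x)(p_j^{(k)}-p_j(\bar x_k))$ is $\bar x_k$-small by Lemma C.4. The vectors $r_j$ are sparse with norm $O_*(\varepsilon^{3/2})$, so by Lemma C.1 the other terms have norm $O_*(\varepsilon^2)$ on $I$.

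The matrix $H_\ell$ involves only gates below layer $\ell$, so $\|H_\ell^\circ-H_\ell\|=O(w^{3/2})$. Lemma C.4 then shows that $u_\ell^\circ(x,x')-u_\ell(x,x')$ is $x'$-small and that $b^\circ_\ell(x')-b_\ell(x')$ is negligible. Inserting these facts into (5) gives, for $i\in I$,
$$\Big|\frac{\Delta Z_i}\varepsilon-\sum_k\alpha_kU_i^\circ(\bar x_k)\Big|\le C_1\sum_{k:\ \bar x_k\text{ near}}|\alpha_k||B_i^\circ(\bar x_k)|+E_i,\qquad\sum_{i\in I}E_i^2=O_*(\varepsilon^{-1/2}). \tag{10}$$
Here $C_1$ depends only on $L$.

Let $\varsigma_i=\operatorname{sign}\omega_i$, and define
$$V_i^{\pm,x'}=\pm U_i^\circ(x')+C_1\varsigma_i|B_i^\circ(x')|\,\mathbf 1_{x'\text{ near}} .$$
Let $\mathcal V$ be the convex hull of $0$ and the vectors $\kappa V^{\pm,x'}$, $x'\in\mathcal N$. This set is determined by $\theta^\circ$ and $I$, and its elements have entries $O(\kappa^2)$. It contains
$$V=\sum_k|\alpha_k|\,V^{\operatorname{sign}\alpha_k,\bar x_k}.$$
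By (10), $\varsigma_i\Delta Z_i\le\varepsilon(\varsigma_iV_i+E_i)$.

**Step 3: Smoothing.** Put $\zeta=\varepsilon^{1/6}$. Let $\chi$ be the function that rises linearly from $0$ to $1$ on $[-\varepsilon\zeta,\varepsilon\zeta]$ and is constant on either side. Set
$$\psi_i(v,z)=\omega_i\big(\chi(z+\varepsilon v+2\varepsilon\zeta\varsigma_i)-\mathbf 1_{z>0}\big).$$
Since $\chi(z-\varepsilon\zeta)\le\mathbf 1_{z>0}\le\chi(z+\varepsilon\zeta)$, the $i$-th summand of (9) is at most $\psi_i(V_i,Z_i)$ whenever $E_i\le\zeta$. By (10), there are $O_*(\varepsilon^{-1/2}\zeta^{-2})$ other indices. Therefore
$$\Phi_\ell\le\sqrt2\,\varepsilon\sum_{i\in I}\psi_i(V_i,Z_i)+O_*(\varepsilon^{1/6})+o(\kappa^{-1}).$$

**Step 4: Averaging over the positions.** Condition on $\theta^\circ$ and $I$. The functions $\psi_i$ are $O_*(1)$ and $O_*(1/\zeta)$-Lipschitz in $v$. By Lemma A.2, uniformly over $\mathcal V$, we may replace each $\psi_i(v,Z_i)$ in this upper bound by its mean at fixed $v$. The cost is $O_*(\varepsilon\sqrt{|I|}/\zeta)=O_*(\varepsilon^{1/3})$. The event used here does not depend on $\tilde\theta$.

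For $|v|=O(\kappa^2)$, the function $\psi_i(v,\cdot)$ is supported in $[-w,w]$. Also, $\int(\chi(z+a)-\mathbf 1_{z>0})\,dz=a$. Hence
$$\mathbb E\psi_i(v,Z_i)=\lambda\varepsilon\big(\omega_iv+O_*(\zeta)\big).$$
Since $\lambda|I|/m=O(1)$, we conclude that
$$\Phi_\ell\le\frac{\sqrt2\lambda}m\sum_{i\in I}\omega_iV_i+o(\kappa^{-1}).$$

**Step 5: Identifying the terms.** The last sum is linear in $V$. We return from circled to uncircled vectors as in Steps 1 and 2; the negligible parts cost $O_*(\varepsilon^{1/4})$. By (7), the far points give the sum in the statement. A near point contributes at most
$$C|\alpha_k|\frac\lambda m\sum_{i\in I}|B_iT_i|\big(|U_i(\bar x_k)|+|B_i(\bar x_k)|\big)\le C|\alpha_k|,$$
by Hölder's inequality and Lemma C.3(b). ∎

### C.5. Proof of Theorem 4.2

Let $\tilde x\in\mathbb S$, and let $x$ be a nearest net point. Equation (5) with $\ell=L+1$ and Lemma C.2 give $f_{\tilde\theta}(\tilde x)-g(\tilde x)=O_*(\varepsilon^{1/2})$. This proves the claim on values.

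Now suppose that $\tilde x\ne\pm x_k$ for all $k$. By Lemma B.2(c), the $\ell$-th term of the first sum in (4) equals
$$\sum_k\alpha_k\langle p_\ell(x),p_\ell(\bar x_k)\rangle\langle q_{\ell-1},h_{\ell-1}(\bar x_k)\rangle+O_*(\varepsilon^{1/2}).$$
By Lemma C.2, the far points contribute $\sum\alpha_k\Pi_\ell\,\partial_yK_{\ell-1}+O_*(\varepsilon^{1/2})$. The near points contribute $O(A_{\rm near})$. Adding Lemma C.5 and using (1), we get
$$\Big\langle\nabla f_{\tilde\theta}(\tilde x)-\nabla f_\theta(x)-\sum_{k:\ \bar x_k\text{ far}}\alpha_k\nabla\Theta(x,\bar x_k),\ y\Big\rangle\le CA_{\rm near}+o(\kappa^{-1}).$$
This holds for all $y\in\mathcal N$, so twice the right side bounds the norm of the vector.

It remains to leave the net. Lemma B.3 with $A=0$ and Lemma B.2(d) give $\nabla f_\theta(\tilde x)-\nabla f_\theta(x)=O_*(\varepsilon)$. By Section 3.4, replacing $(x,\bar x_k)$ by $(\tilde x,x_k)$ in the far terms costs $O_*(m^{-2})$, and adding the near terms costs $O(A_{\rm near})$. Finally, $A_{\rm near}\le A_{\rm loc}(\tilde x)$. ∎

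## D. Remaining Proofs

### D.1. Proof of Proposition 4.3

On the lazy ball, $\|\tilde z_\ell-z_\ell\|\le CR\varepsilon$ whenever $\|\tilde x-x\|\le m^{-2}$. Hence $(\tilde\theta,\tilde x)$ is $\sigma$-close to $x$ with $\sigma=C(R\varepsilon)^{2/3}+s_0$. The upper bound follows as in Section B.4.

For the lower bound, fix orthogonal unit vectors $x,y$. By the symmetry of the Gaussian rows, each layer preserves the Gram matrix of $(h_\ell,q_\ell)$ in conditional expectation. By Bernstein's inequality, the Gram matrix of $h=h_{L-1}$ and $q_{L-1}$ is within $1/4$ of the identity, except with probability $Ce^{-cm}$.

Let $Z,T,B$ be the rescaled vectors of layer $L$. Then $B$ is standard Gaussian and independent of $(Z,T)$, and $T_i$ has variance at least $c$ given $Z_i$. Put $s=c_1(R\varepsilon)^{2/3}$ for a small constant $c_1$, and let
$$S=\{i:-s<Z_i<0,\ B_iT_i\ge1\}.$$
Its size is binomial, and $csm\le|S|\le Csm$ except with probability $2e^{-csm}$.

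Add $2s\varepsilon\,\mathbf 1_Sh^\top/\|h\|^2$ to $W_L$. This matrix has rank one and norm at most $Cs^{3/2}\le R\varepsilon$. At $x$, it switches on exactly the gates in $S$. Both networks are almost surely differentiable at $x$, and their derivatives along $y$ differ by
$$\sqrt2\,\varepsilon\sum_{i\in S}B_iT_i\ge cs\sqrt m\ge cR^{2/3}m^{1/6}.\qquad∎$$

### D.2. Proof of Proposition 4.4

Fix a unit vector $y\perp x$. A step at $x$ with coefficient $\alpha$ leaves $T=\sqrt mW_1y$ unchanged, and it does not move neurons with $Z_i\le0$. If $Z_i>0$, it acts by
$$(Z_i,B_i)\mapsto(Z_i+\sqrt2\varepsilon\alpha B_i,\ B_i+\sqrt2\varepsilon\alpha Z_i).$$
Let $N\to\infty$ with $m$ fixed. In the first phase, active neurons follow a hyperbolic rotation through the angle $\tau=\sqrt2A\varepsilon$. Those in
$$S=\{i:B_i<0,\ 0<Z_i<|B_i|\tanh\tau\}$$
become inactive and never move again. Their final states converge to $(0,-\sqrt{B_i^2-Z_i^2})$. Almost surely, all other active neurons stay active and return to their initial states in the limit.

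In the limiting network, exactly the neurons of $S$ have a kink at $x$. The one-sided derivatives at $x$ along $y$ and $-y$ therefore add up to
$$-\sqrt2\,\varepsilon\sum_{i\in S}\sqrt{B_i^2-Z_i^2}\,|T_i| .$$
This is a sum of $m$ independent terms. Its mean is at most $-c\,\varepsilon m\tau\le-cA$, and its variance is $O(\tau)$. So the limiting network has Lipschitz constant at least $cA$ with probability tending to one. The Lipschitz constant is lower semicontinuous under pointwise convergence, which gives the claim for large $N$. ∎

### D.3. Proof of Corollary 6.1

Suppose that the residual bound holds up to step $k$. Then $\eta\sum_{j\le k}\|\delta_j\|_1\le A$, so the segment from $\theta_k$ to $\theta_{k+1}$ lies in $\mathcal G(\theta,A)$. For every $\theta'$ on this segment, Lemmas B.2(c), B.3 and C.2 give
$$\big|m^{-1}\langle\nabla_\theta f_{\theta'}(x_i),\nabla_\theta f_{\theta_k}(x_j)\rangle-\Theta(x_i,x_j)\big|\le m^{-c_0}.$$
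Along the segment, all pre-activations are piecewise polynomial, so the chain rule holds outside finitely many points. Integrating gives $\delta_{k+1}=(\mathrm{Id}-\eta\Theta+\eta E)\delta_k$, where $\Theta$ is the kernel matrix and $\|E\|\le nm^{-c_0}\le\lambda_-/2$. This closes the induction, and Theorem 4.1 gives the Lipschitz bound. ∎

### D.4. Proof of Corollary 6.2

The budget is at most $\sum_k\eta_k\le\tau$. Moreover, $A_{\rm loc}(x)$ is at most $\tau$ times the fraction of samples in two antipodal caps whose radius tends to zero. Caps form a VC class, so these fractions converge uniformly to the probabilities of the caps. Those probabilities tend to zero uniformly, by compactness and the absence of atoms. Hence $\sup_xA_{\rm loc}(x)\to0$ in probability.

Let $a_k$ be the $\ell^1$-distance between the coefficients generated by the network and by kernel SGD in the first $k$ steps. The claim on values in Theorem 4.2 gives
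$$a_{k+1}\le a_k+\eta_k(Ca_k+m^{-c_0}),\qquad\text{so}\qquad a_k\le\tau e^{C\tau}m^{-c_0}.$$
Each function $\Theta(\cdot,x_i)$ is $C$-Lipschitz. Therefore
$$\operatorname{Lip}(f_{\theta_k}-g_k)\le m^{-c_0}+C\sup_xA_{\rm loc}(x)+Ca_k,$$
and the right side tends to zero in probability, uniformly in $k$. ∎
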